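# Sharp Rates for Repeated Model Reuse with Label-Free Semantic Maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

ReForm reuses a linear model on a changed feature set by keeping the weights of shared features and transporting the others. We determine how well this can work when it is repeated. In our example, each of $\tau$ regression tasks replaces $d\le n/2$ of the $n$ features at random and supplies $N$ noiseless Gaussian examples. The true weights are a Lipschitz function of meta-representations, which are uniform on a torus of fixed dimension $p\ge3$. Transport plans may use the meta-representations of two consecutive tasks, but not the labels or weights. Let $\nu=N+n/\tau$ and assume $1\le\nu\le d$.

We first prove that every such rule that keeps the shared weights has worst-case average risk $\Omega(\nu^{-2/p})$, even from a perfect initial model (cf. Section 1). We then attain this rate by moving the meta-representations onto the edges of a grid before computing costs (cf. Section 2). The squared Euclidean cost gives only $\Theta(\min\{1,d^{1-2/p}/\nu\})$. We also find the sharp rates when shared weights may move. As a consequence, for $4\le N\le d/2$ and $\tau\ge n/N$, no rule that keeps the shared weights beats, in order, a learner that discards the old model (cf. Section 3).

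## 1 Theoretical Analysis of Repeated Model Reuse

ReForm [1] forms a prior $W_0$ by copying the weights of shared features and multiplying the remaining old weights by $dT$, where $T$ is a transport plan with uniform marginals. It then regularizes toward $W_0$. The generalization bound in [1] is

$$\epsilon(W)\le\epsilon_N(W)+\frac{C_1}{N}+C_2\sqrt{\frac{\epsilon(W_0)}{N}},\tag{1}$$

which gives a fast rate when $\epsilon(W_0)=O(1/N)$. The bound takes the prior as given. If features keep changing, however, the old model is itself a product of earlier reuse. We ask how small its risk can remain under the best semantic map.

**Features.** Fix $p\ge3$, and let $\mathbb T=\mathbb R^p/\mathbb Z^p$ with its flat distance $\rho$. Task $t$ has $n$ features, with meta-representations $M_t=(m_{t,1},\dots,m_{t,n})\in\mathbb T^n$. The points of $M_0$ are independent and uniform. In round $t\ge1$, an independent uniform $d$-subset $I_t$ of indices receives fresh uniform points. The other $n-d$ features are shared.

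**Models.** The true weights are $w^*_{t,i}=f(m_{t,i})$ for one unknown 1-Lipschitz function $f$. The inputs $X_t\in\mathbb R^{N\times n}$ have fresh independent $\mathcal N(0,1/n)$ entries, and $y_t=X_tw_t^*$. The expected squared loss of $w$ is therefore $|w-w_t^*|^2/n$. Starting from $w_0=w_0^*$, the learner computes

$$w_t=\arg\min_w\ \frac1N|X_tw-y_t|^2+\lambda_t|w-P_tw_{t-1}|^2.\tag{2}$$

The parameters $\lambda_t\ge0$ are deterministic, and $\lambda_t=0$ denotes the limit from above. If $N=0$, then $w_t=P_tw_{t-1}$. We use one output, since Eq. 2 separates over the columns of a multi-output model.

**Semantic maps.** A *rule* specifies each $P_t$ as a doubly stochastic $n\times n$ matrix that depends measurably on $(t,M_{t-1},M_t,I_1,\dots,I_t)$. Two properties of a rule matter.

- It is *frozen* if $(P_t)_{ii}=1$ for $i\notin I_t$. Its block on $I_t\times I_t$ is then $dT$ for a transport plan $T$, as in ReForm.
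- It is *invariant* if adding one vector to all points of $M_{t-1}$ and $M_t$ leaves $P_t$ unchanged. Every rule computed from pairwise distances is invariant, including exact and entropic optimal transport (OT).

We measure the worst-case average risk and define an effective sample size:

$$\mathcal R=\sup_{f\ 1\text{-Lipschitz}}\ \frac1\tau\sum_{t=1}^{\tau}\frac{\mathbb E|w_t-w_t^*|^2}{n},\qquad \nu=N+\frac n\tau.$$

All constants, including those in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $p$.

| | Invariance not required | Invariant |
|---|---|---|
| **Frozen** | (a) $\nu^{-2/p}$ | (c) $\min\{1,\frac d\nu\,d^{-2/p}\}$ |
| **Shared weights may move** | (b) $n^{-2/p}$ | (d) $\min\{1,\frac d\nu\,n^{-2/p}\}$ |

Table 1: The optimal order of $\mathcal R$ in each class of rules, for $p\ge3$, $n\ge2d$ and $1\le\nu\le d$.

**Theorem 1.** *Let $p\ge3$, $n\ge2d$ and $1\le\nu\le d$. For every rule in a class of Table 1 and every sequence $(\lambda_t)$, the risk $\mathcal R$ is at least a positive constant times the corresponding entry.*

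The proof has four steps. A doubly stochastic map can only dissipate the energy of the mean model, and we first bound how much energy the labels can restore. Next, we reduce the dissipation in one round to a sampling fluctuation. The last two steps bound this fluctuation from below, for general and for invariant rules.

**Proof:** Eq. 2 is linear in $f$, so we may run it coordinatewise on a vector-valued $f$ with $|f|\le1$. For a random array $V=(V_i)_{i\le n}$, write $\|V\|^2=\frac1n\sum_i\mathbb E|V_i|^2$.

*Step 1: the energy budget.* Let $\mathcal G_t=\sigma(M_t,I_1,\dots,I_t)$, and define

$$F_t=\mathbb E[w_t\mid\mathcal G_t],\quad H_t=\mathbb E[P_tw_{t-1}\mid\mathcal G_t],\quad b_t=\|F_t-w_t^*\|,\quad b^2=\frac1\tau\sum_{t=1}^\tau b_t^2.$$

By Jensen's inequality, $b^2$ is at most the average risk, summed over the coordinates of $f$.

The solution of Eq. 2 is $w_t=(\mathrm{Id}-G_t)P_tw_{t-1}+G_tw_t^*$, where $G_t=X_t^\top(X_tX_t^\top+N\lambda_t\mathrm{Id})^{-1}X_t$. Rotation invariance gives $\mathbb EG_t=\alpha_t\mathrm{Id}$ with $0\le\alpha_t\le N/n\le1/2$. Since $X_t$, $I_t$ and the fresh points are independent of the past,

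$$H_t=\mathbb E[P_tF_{t-1}\mid\mathcal G_t],\qquad F_t=(1-\alpha_t)H_t+\alpha_tw_t^*.\tag{3}$$

In particular, all entries of $F_t$ and $H_t$ have norm at most 1. Expanding the square and using both marginals of $P_t$ gives

$$\Delta_t:=\frac1n\mathbb E\sum_{i,j}(P_t)_{ij}|H_{t,i}-F_{t-1,j}|^2=\|F_{t-1}\|^2-\|H_t\|^2.\tag{4}$$

**Lemma 1.** *If $\Delta_t\ge\theta$ whenever $b_{t-1}\le\eta$, then $b\ge\min\{\eta/2,\ n\theta/(16\nu)\}$.*

*Proof.* By Eq. 3, $\|F_t\|^2-\|H_t\|^2\le2\|F_t-H_t\|\le4(N/n)b_t$. Also, $\|F_0\|=\|w_s^*\|$, so $\|F_0\|^2-\|F_s\|^2\le2b_s$. Choose an integer $s\in[\tau/2,\tau]$ with $b_s\le\sqrt2\,b$. Summing Eq. 4,

$$\sum_{t=1}^s\Delta_t\le2b_s+\frac{4N}{n}\sum_{t=1}^sb_t\le\frac{4b\tau\nu}{n}.$$

If $b\le\eta/2$, at most $\tau/4$ rounds have $b_{t-1}>\eta$. The left side is then at least $\tau\theta/4$. □

From now on, fix $t$. Write $h=(I_1,\dots,I_{t-1})$, $F=F_{t-1}$, $m_j=m_{t-1,j}$ and $\beta=b_{t-1}$, and drop the subscript from $I_t,P_t,H_t,\Delta_t$. In each case we choose $f$ so that

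$$n\Delta\gtrsim\nu\quad\text{whenever $\beta$ is below a sufficiently small constant.}\tag{5}$$

Lemma 1 then yields $b\gtrsim1$.

*Step 2: reduction to sampling fluctuations.* Let $Z$ be a square-integrable, Hilbert-valued function of $(h,M_{t-1})$. Given $h$, take its orthogonal Hoeffding–Efron–Stein decomposition $Z=\sum_SZ^S$ over subsets $S$ of the $n$ points [2]. Conditioning on $\mathcal G_t$ deletes exactly the terms with $S\cap I\ne\emptyset$.

A nonempty $S$ meets $I$ with probability at least $d/n$. If $S\not\subseteq\{i\}$, then $S$ meets $I$ and $i\notin I$ with probability at least $\frac{d(n-d)}{n(n-1)}\ge\frac d{2n}$. Hence

$$\mathbb E|Z-\mathbb E[Z\mid\mathcal G_t]|^2\ge\frac dn\,\mathbb E|Z-\mathbb E[Z\mid h]|^2,\tag{6}$$

$$\mathbb E\big[\mathbf 1_{i\notin I}|Z-\mathbb E[Z\mid\mathcal G_t]|^2\big]\ge\frac d{2n}\,\mathbb E|Z-\mathbb E[Z\mid h,m_i]|^2.\tag{7}$$

Define $g_j(m_j)=\mathbb E[F_j\mid h,m_j]$, suppressing its dependence on $h$. Jensen's inequality gives

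$$\mathbb E\sum_{j\in I}|g_j(m_j)-f(m_j)|^2\le d\beta^2.\tag{8}$$

**Lemma 2.** *For a frozen rule,*

$$4n\Delta\ge\mathcal E:=\mathbb E\sum_{i,j\in I}P_{ij}|H_i-g_j(m_j)|^2.$$

*Moreover, given $(h,I)$, the array $H$ is independent of $(m_j)_{j\in I}$.*

*Proof.* Split $n\Delta=D_{\rm in}+D_{\rm out}$ according to whether $i\in I$, and put $r=\sum_j\mathbb E|F_j-g_j(m_j)|^2$. For $i\notin I$ we have $H_i=\mathbb E[F_i\mid\mathcal G_t]$, so Eq. 7 gives $D_{\rm out}\ge dr/(2n)$. Therefore $\mathcal E\le2D_{\rm in}+2dr/n\le4n\Delta$. Finally, $H$ is a function of $(h,I,M_t)$, and the removed points are conditionally independent of $M_t$. □

**Lemma 3.** *Let $\Phi$ be a $\Lambda$-Lipschitz map from the value space of $f$ into a space $L^2(dz)$. Put $Y(z)=\big(\frac1n\sum_j\Phi(F_j)(z)^2\big)^{1/2}$. For every rule,*

$$\Lambda^2n\Delta\ge d\ \mathbb E\int\operatorname{Var}(Y(z)\mid h)\,dz.$$

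*Proof.* Define $Y'$ in the same way from $H$. Minkowski's inequality with weights $P_{ij}/n$ gives

$$|Y(z)-Y'(z)|^2\le\frac1n\sum_{i,j}P_{ij}|\Phi(F_j)(z)-\Phi(H_i)(z)|^2.$$

Thus $\mathbb E\int|Y-Y'|^2\le\Lambda^2\Delta$. Since $Y'$ is $\mathcal G_t$-measurable, Eq. 6 finishes the proof. □

*Step 3: entries (a) and (b).* For an integer $L\ge2$, cut $\mathbb T$ into $J=L^p$ equal cubes $K_a$. Let $f=(f_a)_{a\le J}$, where

$$f_a(m)=\min\{1,\ 4L\,\rho(m,\mathbb T\setminus K_a)\}.$$

On a subcube of $K_a$ of volume $2^{-p}/J$, the vector $f$ equals the basis vector $e_a$. For any signs $\sigma_a$, the function $(4L)^{-1}\sum_a\sigma_af_a$ is 1-Lipschitz. Averaging over the signs gives

$$\mathcal R\ge b^2/(16L^2).\tag{9}$$

For (a), take $L=\lceil\nu^{1/p}\rceil+1$, so that $\nu\le J\le3^pd$. The functions $\psi_a(u)=(\frac12-|u-e_a|)_+$ are 1-Lipschitz and have disjoint supports. Hence

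$$\sum_a|\psi_a(u)-\psi_a(u')|^q\le2|u-u'|^q\qquad(q=1,2).\tag{10}$$

Put $S_a=\sum_{j\in I}\psi_a(g_j(m_j))$ and $S_a'=\sum_{i\in I}\psi_a(H_i)$. The marginal constraints, Eq. 10 and Cauchy–Schwarz give

$$\mathbb E\sum_a|S_a-S'_a|\le2\sqrt{d\,\mathcal E}.\tag{11}$$

To bound the left side from below, let $S_a^*=\sum_{j\in I}\psi_a(f(m_j))$. Each summand equals $1/2$ with probability at least $2^{-p}/J$, and equals $0$ with probability at least $1/2$. So $\operatorname{Var}(S_a^*\mid h,I)\gtrsim d/J$. Conditional independence of the summands, with Eqs. 8 and 10, gives

$$\mathbb E\sum_a\operatorname{Var}(S_a-S_a^*\mid h,I)\le2d\beta^2.$$

For small $\beta$, Markov's inequality now shows that $v_a:=\operatorname{Var}(S_a\mid h,I)\gtrsim d/J$ with probability at least $1/2$ over $(h,I)$ and a uniform $a$.

Condition on such $(h,I,a)$. The centered fourth moment of $S_a$ is at most $3v_a^2+v_a$, and $S_a'$ is independent of $S_a$. By Hölder's inequality and $J\lesssim d$,

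$$2\,\mathbb E|S_a-S_a'|\ge\mathbb E|S_a-\mathbb ES_a|\ge\frac{v_a}{\sqrt{3v_a+1}}\gtrsim\sqrt{d/J}.$$

The left side of Eq. 11 is therefore $\gtrsim\sqrt{dJ}$, so $\mathcal E\gtrsim J\ge\nu$. Lemma 2 gives Eq. 5, and Eq. 9 proves (a).

For (b), take $L=\lceil(2n)^{1/p}\rceil$. Apply Lemma 3 with $\Phi$ the identity of $\mathbb R^J$, and let $Y^*$ be defined as $Y$ with $f(m_j)$ in place of $F_j$. Then $\mathbb E|Y-Y^*|^2\le\beta^2$ and $\mathbb E|Y^*|^2\ge2^{-p}$. By Cauchy–Schwarz, any real random variable $Z$ satisfies

$$\Pr(Z\ne0)\le\tfrac12\quad\Longrightarrow\quad\operatorname{Var}Z\ge\tfrac12\mathbb EZ^2.\tag{12}$$

This applies to $Y_a^*$, because $K_a$ is occupied with probability at most $n/J\le1/2$. As $Y^*$ is independent of $h$, for small $\beta$ we get

$$\mathbb E\sum_a\operatorname{Var}(Y_a\mid h)\ge\big(2^{-(p+1)/2}-\beta\big)^2\gtrsim1.$$

Hence $n\Delta\gtrsim d\ge\nu$, and Eq. 9 proves (b).

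*Step 4: entries (c) and (d).* For an integer $L\ge1$, use the unit vectors

$$f(m)=(pL)^{-1/2}\big(e^{2\pi\mathrm i\,lm^{(a)}}\big)_{1\le a\le p,\ 1\le l\le L},$$

where $m^{(a)}$ is the $a$-th coordinate of $m$. There are $2pL$ real coordinates, each with Lipschitz constant at most $2\pi L/\sqrt{pL}$. Therefore

$$\mathcal R\ge b^2/(8\pi^2L^2).\tag{13}$$

We have $f(m+z)=U_zf(m)$ for diagonal unitary matrices $U_z$, and

$$|f(m)-f(m')|\asymp\|U_m-U_{m'}\|_{\rm op}\asymp\min\{1,L\rho(m,m')\}.\tag{14}$$

The upper bounds are immediate. For the lower bounds, consider $\frac4L\sum_{l\le L}\sin^2(\pi lx)$ with $|x|\le1/2$. If $L|x|\ge1$, summing the geometric series shows that it is at least 1. Otherwise, the terms with $l\le\max\{1,L/2\}$ contribute $\gtrsim L^2x^2$.

For an invariant rule, induction on Eq. 3 shows that shifting all points of $M_{t-1}$ by $z$ multiplies every $F_j$ by $U_z$.

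For (c), take $L=\lceil(\nu/d)^{1/2}d^{1/p}\rceil\le2d^{1/p}$. The shift property gives $g_j(m)=U_mg_j(0)$, so $\delta_j=|g_j(m)-f(m)|$ does not depend on $m$. Call $j$ good if $\delta_j$ is below a small constant. For good $j$, Eq. 14 gives

$$|g_j(m)-g_j(m')|\ge|f(m)-f(m')|-\delta_j\|U_m-U_{m'}\|_{\rm op}\gtrsim\min\{1,L\rho(m,m')\}.$$

The preimage under $g_j$ of a ball of sufficiently small radius $r$ thus has volume $\lesssim(r/L)^p$.

Take $r=cLd^{-1/p}$ with $c$ small. By the independence in Lemma 2, a good $g_j(m_j)$ is farther than $r$ from all $d$ points $(H_i)_{i\in I}$ with conditional probability at least $1/2$. For small $\beta$, Eq. 8 shows that the expected number of good $j\in I$ is at least $d/2$. Hence $\mathcal E\gtrsim dr^2\gtrsim\nu$. Lemma 2 and Eq. 13 prove (c).

For (d), take $L=\lceil(\nu/d)^{1/2}n^{1/p}\rceil\le2n^{1/p}$. Let $O=f(\mathbb T)$, and fix a small constant $\kappa>0$. For $u$ within distance $\kappa$ of $O$, define the weight

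$$\omega_u(z)=(2\kappa-|u-f(z)|)_+.$$

By Eq. 14, it has mass $\gtrsim L^{-p}$ and is supported in a ball of radius $O(\kappa/L)$. Its barycenter $\zeta(u)\in\mathbb T$ is therefore well defined, and $\zeta(U_zu)=\zeta(u)+z$.

If two such points satisfy $|u-u'|\le\kappa$, their weights are supported in one ball of radius $O(\kappa/L)$ and differ pointwise by at most $|u-u'|$. It follows that $\rho(\zeta(u),\zeta(u'))\lesssim|u-u'|/L$.

Choose $r=cn^{-1/p}$ so that $n$ balls of radius $r$ have total volume at most $1/2$. Let $\varphi$ be the multiple of $(r-\rho(\cdot,0))_+$ with unit $L^2(\mathbb T)$ norm, and set

$$\chi(u)=(1-\operatorname{dist}(u,O)/\kappa)_+,\qquad\Phi(u)(z)=\chi(u)\,\varphi(z-\zeta(u)),$$

with $\Phi(u)=0$ where $\chi(u)=0$.

This map is Lipschitz with $\Lambda\lesssim1+1/(Lr)\lesssim1/(Lr)$. Indeed, if $|u-u'|>\kappa$ or one cutoff vanishes, then $\|\Phi(u)-\Phi(u')\|_{L^2}\lesssim|u-u'|$. Otherwise, combine the bound on $\zeta$ with $\|\nabla\varphi\|_{L^2}\lesssim1/r$.

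The function $Y$ of Lemma 3 vanishes on at least half of $\mathbb T$. By the shift property, the law of $Y(z)$ given $h$ does not depend on $z$. So Eq. 12 applies at every $z$, and for $\beta\le\kappa/2$,

$$\mathbb E\int\operatorname{Var}(Y(z)\mid h)\,dz\ge\frac1{2n}\sum_j\mathbb E\chi(F_j)^2\ge\frac12(1-\beta/\kappa)^2\ge\frac18.$$

Hence $n\Delta\gtrsim dL^2r^2\gtrsim\nu$, and Eq. 13 proves (d). ■

Entry (a) has a simple reading. The removed and the new features fall into any $J$ regions in slightly different numbers. The marginal constraints force the surplus weights into the wrong regions. Repairing this takes order $J$ examples per round, however many features are shared.

**Remark 1.** The proof bounds only the bias. Theorem 1 therefore also holds with independent centered label noise. It holds for the priors $P_tw_{t-1}$ as well, since their bias is $b_t/(1-\alpha_t)\ge b_t$.

**Remark 2.** Eq. 1 and its homogeneous predecessor [3] concern a single transfer. So do the recent analyses of heterogeneous feature spaces in [4], [5]. Feature evolvable learning [6] links old and new features through a period in which both are observed. The closest work on composing matchings is by Kunisky and Niles-Weed [7], who use iterated matching to track Brownian particles and predict how long the tracking lasts. Their particles have true identities and their matching rule is fixed. Here points are replaced, labels intervene, and the bound holds for all rules. We know of no earlier bound of this kind.

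**Remark 3.** Counting fluctuations in cells is a classical route to transport lower bounds [8]. Working with the mean model and its energy follows the corrector approach to tagged particles [9], although Theorem 1 needs neither reversibility nor a time-homogeneous rule.

## 2 Derivation of Rate-Optimal Semantic Maps

Embed $\mathbb T$ in $\mathbb R^{2p}$ by $\iota(m)=\frac1{2\pi}(\cos2\pi m^{(a)},\sin2\pi m^{(a)})_{a\le p}$. This map preserves the lengths of curves. The squared Euclidean cost $q(m,m')=|\iota(m)-\iota(m')|^2$ is shift-invariant and satisfies $q\asymp\rho^2$.

Our main construction changes only the cost matrix. Fix an integer $L\ge3$, and write $m=(z+s)/L$ with $z\in\mathbb Z^p$ and $s\in[0,1)^p$. Define

$$\gamma_L(m)=\frac{z+s_2\,e_{1+\lfloor ps_1\rfloor}}{L},\qquad Q_{ij}=q\big(\gamma_L(m_{t,i}),\gamma_L(m_{t-1,j})\big)\quad(i,j\in I_t).\tag{15}$$

The map $\gamma_L$ moves a point by at most $\sqrt p/L$. It sends the uniform distribution to the normalized length measure $\mu$ on the *edges* of the grid. We call $Q$ the wireframe cost.

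**Theorem 2.** *Let $p\ge3$, $n\ge2d$ and $1\le\nu\le d$. With $\lambda_t=0$, each entry of Table 1 is attained up to a constant by a rule in its class. In particular, frozen OT attains (a) with the wireframe cost and $L=\lceil\nu^{1/p}\rceil+2$. It attains (c) with the cost $q$.*

We first bound the long-run risk by the cost of a single round. We then show that this cost, on the wireframe, is bounded independently of the number of points. The four rules follow from these two facts.

**Proof:** Give the features surrogate positions $u(M)=(u_i(M))_{i\le n}\in\mathbb T^n$. Let $P_t$ be a permutation matrix that minimizes

$$\sum_{i,j}P_{ij}\,q\big(u_i(M_t),u_j(M_{t-1})\big),\tag{16}$$

among frozen permutations if a frozen rule is wanted. By Birkhoff's theorem, this solves the corresponding OT problem.

We break ties so that exchanging the two tasks transposes $P_t$. To do so, order the two configurations lexicographically by $(m_2-m_1,\dots,m_n-m_1)$; these vectors differ almost surely. For that order, take the first minimizer in a fixed list. For the opposite order, take its transpose. This convention preserves invariance.

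Let $A$ be the expected minimum in Eq. 16, and let $B=\frac1n\sum_i\mathbb E\,\rho(u_i(M_0),m_{0,i})^2$.

**Lemma 4.** *With $\lambda_t=0$, this rule has $\mathcal R\lesssim\min\{1,B+A/\nu\}$.*

*Proof.* Choose a uniform index $i_0$, and let $i_t$ be the index to which $P_t$ sends $i_{t-1}$. The pair $(M_{t-1},M_t)$ is exchangeable, so $(M_t,i_t)$ is a stationary reversible Markov chain. Let $\mathcal K$ be its transition operator, and put $V(M,i)=\iota(u_i(M))$. Since $1-x^s\le s(1-x)$ on $[-1,1]$, the spectral theorem gives

$$\mathbb E|V(M_s,i_s)-V(M_0,i_0)|^2=2\langle V,(\mathrm{Id}-\mathcal K^s)V\rangle\le sA/n.$$

This is Ball's Markov type inequality [10]. The triangle inequality now yields

$$\mathbb E\,\rho(m_{s,i_s},m_{0,i_0})^2\lesssim\min\{1,B+sA/n\}.\tag{17}$$

To account for the labels, condition on the whole feature process. The error $E_t=w_t-w_t^*$ obeys

$$E_t=\Pi_t(P_tE_{t-1}+\xi_t),\qquad\xi_t=P_tw_{t-1}^*-w_t^*,$$

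where $\Pi_t$ is an independent orthogonal projection with mean $(1-\alpha)\mathrm{Id}$, and $\alpha=N/n$. Since $P_t$ is orthogonal,

$$\begin{aligned}\mathbb EE_t&=(1-\alpha)(P_t\mathbb EE_{t-1}+\xi_t),\\ \mathbb E|E_t|^2&=(1-\alpha)\big(\mathbb E|E_{t-1}|^2+2\langle P_t\mathbb EE_{t-1},\xi_t\rangle+|\xi_t|^2\big).\end{aligned}$$

The same recursions hold if $\Pi_t$ is instead $0$ with probability $\alpha$ and $\mathrm{Id}$ otherwise. So the risk equals that of a process that is reset to the truth with probability $\alpha$ in each round.

In that process, $w_t=P_t\cdots P_{t-s+1}w^*_{t-s}$, where $s$ is the time since the last reset or the start. This time is independent of the features, and $\mathbb Es\le\min\{\tau,n/N\}\le2n/\nu$. Eq. 17 and the Lipschitz condition finish the proof. □

**Lemma 5.** *Let $p\ge3$ and $L\ge3$. For every $k\ge1$ and independent points $x_1,\dots,x_k,x_1',\dots,x_k'$ with law $\mu$,*

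$$\mathbb E\min_\pi\sum_{i=1}^kq(x_i,x'_{\pi(i)})\lesssim L^{p-2}.$$

*Proof.* The graph $\mathbb Z_L^p$ has Laplacian eigenvalues $4\sum_a\sin^2(\pi\xi_a/L)\ge16|\xi|^2/L^2$, indexed by integer vectors $\xi\in(-L/2,L/2]^p$. Its eigenvectors are characters. The effective resistance between any two vertices is therefore at most

$$\frac{L^{2-p}}4\sum_{\xi\ne0}|\xi|^{-2}\lesssim1.$$

Each edge has length $1/L$. For points $x,y$ on the wireframe, take the unit electrical flow between an endpoint of each of their edges, and add the two end segments. This gives a tangent field $\theta_{xy}$ such that, for smooth $\phi$,

$$\int\nabla\phi\cdot\theta_{xy}\,d\ell=\phi(y)-\phi(x),\qquad\int|\theta_{xy}|^2d\ell\lesssim1/L.$$

Here $\ell$ is length measure, with total mass $pL^{p-1}$. The field $v_x=pL^{p-1}\int\theta_{xy}\,d\mu(y)$ then satisfies

$$\int\nabla\phi\cdot v_x\,d\mu=\int\phi\,d\mu-\phi(x),\qquad\|v_x\|^2_{L^2(\mu)}\lesssim L^{p-2}.$$

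Let $\hat\mu$ be the empirical measure of the $x_i$, and put $v=\frac1k\sum_i(v_{x_i}-\mathbb Ev_{x_1})$. Then $\int\nabla\phi\cdot v\,d\mu=\int\phi\,d(\mu-\hat\mu)$. Independence gives $\mathbb E\|v\|^2_{L^2(\mu)}\lesssim L^{p-2}/k$.

We now work in $\mathbb R^{2p}$ through $\iota$, and use the Benamou–Brenier inequality [11, Theorem 8.3.1]. It states that a narrowly continuous curve $(\mu_s)_{s\in[0,1]}$ of probability measures with finite second moments, solving $\partial_s\mu_s+\operatorname{div}(\mathbf v_s\mu_s)=0$ in distributions, satisfies

$$W_2(\mu_0,\mu_1)\le\int_0^1\|\mathbf v_s\|_{L^2(\mu_s)}\,ds,$$

where $W_2$ is the quadratic Wasserstein distance.

Take $\mu_s=(1-s)\hat\mu+s\mu$. Let $\mathbf v_s=v/s$ away from the atoms of $\hat\mu$, and $\mathbf v_s=0$ on them. The continuity equation holds, and the integral equals $2\|v\|_{L^2(\mu)}$. Thus $\mathbb EW_2^2(\hat\mu,\mu)\lesssim L^{p-2}/k$. The matching cost is $k$ times the squared $W_2$ distance between the two empirical measures, so the triangle inequality finishes the proof. □

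Applying Lemma 5 with $L\asymp k^{1/p}$ and undoing $\gamma_L$ recovers the classical bound for two independent uniform samples on $\mathbb T$ (cf. [12]):

$$\mathbb E\min_\pi\sum_{i=1}^kq(m_i,m'_{\pi(i)})\lesssim kL^{-2}+L^{p-2}\lesssim k^{1-2/p}.\tag{18}$$

It remains to choose the surrogates.

*(a)* Use the frozen rule with $u_i(M)=\gamma_L(m_i)$. Then $B\lesssim L^{-2}$ and $A\lesssim L^{p-2}$. Lemma 4 gives $\mathcal R\lesssim L^{-2}+L^{p-2}/\nu\lesssim\nu^{-2/p}$.

*(b)* By Eq. 18, there is a fixed $n$-point configuration $\Gamma$ whose expected matching cost to a uniform sample is $\lesssim n^{1-2/p}$. Let $u_i(M)$ be the partner of $m_i$ in the first optimal matching to $\Gamma$. Then $B\lesssim n^{-2/p}$ and $A=0$.

*(c)* Use the frozen rule with $u_i(M)=m_i$, which is invariant. Then $B=0$, and Eq. 18 gives $A\lesssim d^{1-2/p}$.

*(d)* Proceed as in (b), but match $M$ to $\Gamma+m_1$. This rule is invariant. Fixing one sample point changes the matching cost by $O(1)$, so still $B\lesssim n^{-2/p}$.

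The minimum in Eq. 16 is zero unless $1\in I_t$, which has probability $d/n$. In that event it is the cost of matching two translates of $\Gamma$. Matching both to a fresh uniform sample shows that this cost is $\lesssim n^{1-2/p}$. Thus $A\lesssim dn^{-2/p}$, and Lemma 4 with $\nu\le d$ gives the claim. ■

**Remark 4.** Euclidean OT minimizes the displacement in one round, but its errors accumulate. The wireframe pays the distortion $B$ once, and in return lowers the recurring cost from $d^{1-2/p}$ to $L^{p-2}$. A surplus of points can be passed along the connected edges by many short moves.

**Remark 5.** Bounding $W_2$ by the energy of a flow is an established method [13], [14], and its link to effective resistance is developed in [15]. Matching through a fixed reference, as in (b), is the idea of linear OT [16]. What is new here is the use of a wireframe as the meta-representation, and its optimality among all frozen rules.

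## 3 Discussion

**Comparison with no reuse:** The meta-representations can be used without any old model, and over a long horizon this is as good as the best frozen rule.

**Corollary 1.** *Let $p\ge3$, $n\ge2d$, $4\le N\le d/2$ and $\tau\ge n/N$. Every frozen rule has $\mathcal R\gtrsim N^{-2/p}$. A learner that sees only $(M_t,X_t,y_t)$ achieves risk $\lesssim N^{-2/p}$ in every round.*

**Proof:** We have $N\le\nu\le2N\le d$, so Theorem 1 gives the first claim.

For the second, cut $\mathbb T$ into $L^p$ equal cubes with $L=\lfloor(N/4)^{1/p}\rfloor$. Run least squares over the weight vectors that are constant on each cube. They form a subspace of dimension $k\le N/4$. The component $w_\perp$ of $w_t^*$ orthogonal to it satisfies $|w_\perp|^2/n\le p/L^2$.

The vector $X_tw_\perp$ is Gaussian noise independent of the design restricted to the subspace. By the formula for the mean of an inverse Wishart matrix, the risk given $M_t$ is

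$$\Big(1+\frac k{N-k-1}\Big)\frac{|w_\perp|^2}n\lesssim N^{-2/p}.\qquad\blacksquare$$

**Consequences for ReForm:** In the setting of Corollary 1, a frozen plan computed from distances needs $N\gg d^{1-2/p}$ examples per task for its risk to vanish. The wireframe cost needs only $N\to\infty$, and no frozen rule improves its rate. By Remark 1, the worst-case average risk of the prior is $\gtrsim N^{-2/p}$ for every frozen rule. Hence none can sustain the condition $\epsilon(W_0)=O(1/N)$ behind the fast rate in Eq. 1. Letting the shared weights move changes this: rule (b) has risk $O(n^{-2/p})$ at every horizon, even without labels.

**Scope:** The lower bounds concern transport plans used in Eq. 2, and are not bounds for arbitrary learners. For example, without the column constraint one could give each new feature the mean old weight in its cube. This preserves a cubewise constant function exactly, as long as no cube is empty. Our rules also exclude plans that consult features retired before the previous task, and plans fitted to labels or weights. In particular, we prove no bound for the joint optimization of $T$ and $W$ in Eq. 10 of the supplement to [1].
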